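# A Complexity Trichotomy for Responsibility Attribution and Anticipation in LTL$_f$ with Partially Informed Peers

Claude

*Autonomous unpublished manuscript*

## Abstract

De Giacomo, Lorini, Parker and Parretti gave the complexity of five notions of responsibility for LTL$_f$ outcomes, for an agent facing one environment that sees all its moves. They left open two further notions, which concern attribution against a given environment strategy, and the multi-agent setting. We give tight bounds for all seven notions when a fully informed agent faces any fixed set of peers, each with its own view and its own specification over that view, provided that some peer sees part of the agent's moves. The complexity of passive and active responsibility does not depend on the views. For inexcusable passive responsibility, the complexity in the given finite-state strategies and history is NL-, P- or PSPACE-complete, according to a simple condition on who sees what. If the agent's strategy need not stop, the third case becomes EXPTIME-complete, and 3EXPTIME-complete in the environment specification.

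## Introduction

Whether an agent is responsible for an outcome depends on what would have happened had it acted differently (Braham and van Hees 2012; Lorini, Longin, and Mayor 2014; Baier, Funke, and Majumdar 2021). De Giacomo, Lorini, Parker and Parretti (2024), henceforth DLPP, study this question for outcomes in Linear Temporal Logic on finite traces (LTL$_f$). Their main theorem gives the complexity of five notions of responsibility. They leave for future work the complexity of attribution against a finite-state environment strategy, and the extension to an environment that contains the agent's peers. A conference version appeared in 2025; our comparisons refer to the arXiv version.

Consider their example of a robot tending a plant. Their environment may react to every move of the robot. So the robot anticipates responsibility for the morning rain, because some environment makes it rain exactly when the robot does what it actually does. A more faithful model has two peers: a gardener, who watches the robot, and the weather, which watches nobody. Had the robot acted differently, the gardener might have too, but the rain would have been the same. The actual and the counterfactual play now remain correlated after they diverge.

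In this paper we determine the complexity of all seven notions of DLPP for every fixed pattern of observation in which the agent sees everything and some peer sees part of the agent's moves. Each peer has an LTL$_f$ specification over the atoms it sees. Our contributions are the following.

1. For inexcusable passive responsibility we prove a trichotomy in the size of the given strategies and history. The problems are NL-complete if every peer sees all the agent's moves, PSPACE-complete if the pattern contains what we call a fork, and P-complete otherwise. If the agent's strategy need not stop, forks make the problems EXPTIME-complete, and 3EXPTIME-complete in the environment specification.
2. For passive and active responsibility we show that the pattern does not affect the complexity.
3. In the setting of DLPP, this settles both open attribution problems and sharpens their polynomial bounds to NL-completeness. We also show that their algorithm for inexcusable attribution on histories is incorrect, and we replace it.

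Our algorithms extend the two-trace product that DLPP use to check dominance. Under perfect information, undominated strategies have a local characterization by values of histories (Berwanger 2007; Brenguier, Raskin, and Sassolas 2014; Aminof, De Giacomo, and Rubin 2021). It relies on diverging plays being independent, and our NL case rests on the same fact. In the other cases we apply a subset construction, in the manner of Reif (1984), to the plays that the agent would have produced with its original strategy.

Dominance against an environment that sees nothing is the remorse-free dominance of Damm and Finkbeiner (2014). Brenguier et al. (2017) study undominated strategies, and related decision problems, in two-player games with imperfect information. Multi-agent responsibility has been studied for plans and bounded-horizon strategies (Parker, Grandi, and Lorini 2023, 2024) and for probabilistic systems (Mu and Najib 2026). We know of no earlier classification by what the peers observe.

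## Preliminaries

A *trace* $\pi=\pi_0\pi_1\cdots$ is a finite or infinite sequence of *letters*, that is, subsets of a finite set $AP$ of atoms. Its positions are called *rounds*. LTL$_f$ formulas are interpreted on nonempty finite traces. We write $\bigcirc$, $\bullet$, $\mathcal U$, $\Diamond$ and $\Box$ for next, weak next, until, eventually and always. A formula $\psi$ has an exponential NFA $\mathcal N_\psi$, which can be explored on the fly in polynomial space, and a doubly exponential complete DFA $\mathcal A_\psi$. Satisfiability is PSPACE-complete (De Giacomo and Vardi 2013, 2015).

An *architecture* consists of the agent, peers $1,\dots,m$ with $m\ge1$, and finitely many *channels*. Each channel has one owner and a set of readers. Every player owns at least one channel and reads its own channels. The agent reads all channels. An instance distributes $AP$ among the channels, with at least one atom on each. We write $\mathcal Y$ for the agent's atoms, $\mathcal X_j$ for those of peer $j$, $\mathcal X=\bigcup_j\mathcal X_j$, and $R_j$ for the atoms that $j$ reads. The setting of DLPP is $m=1$ and $R_1=AP$.

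In each round the agent moves, and then the peers reply simultaneously. An *agent strategy* is a function $\sigma:(2^{\mathcal X})^*\to2^{\mathcal Y}\cup\{\mathtt{stop}\}$ that does not stop on the empty sequence. A trace *follows* $\sigma$ if all its agent moves are those prescribed by $\sigma$. It is a *play of $\sigma$* if, in addition, it is infinite or ends where $\sigma$ stops. We call $\sigma$ *stopping* if all its plays are finite.

The *view* of peer $j$ in round $t$ of $\pi$ is
$$v_j(\pi,t)=(\pi_0\cap R_j,\ \dots,\ \pi_{t-1}\cap R_j,\ \pi_t\cap R_j\cap\mathcal Y).$$
A strategy $\tau_j$ of peer $j$ maps views to subsets of $\mathcal X_j$. A trace $\pi$ is *consistent* with $\tau_j$ if $\pi_t\cap\mathcal X_j=\tau_j(v_j(\pi,t))$ in every round. An *environment strategy* is a tuple $\tau=(\tau_1,\dots,\tau_m)$. The unique play of $\sigma$ consistent with $\tau$ is $\mathrm{Play}(\sigma,\tau)$.

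A strategy $\tau_j$ *enforces* a formula if every nonempty finite trace consistent with $\tau_j$ satisfies it. An *environment specification* is a tuple $\mathcal E=(\mathcal E_1,\dots,\mathcal E_m)$, where $\mathcal E_j$ is a formula over $R_j$ that $j$ can enforce. Let $\Sigma_{\mathcal E}$ be the set of $\tau$ in which every $\tau_j$ enforces $\mathcal E_j$.

A formula $\psi$ is *realizable* if all plays of some stopping strategy satisfy it. Deciding this is 2EXPTIME-complete (De Giacomo and Vardi 2015). So is deciding whether a single peer that reads everything can enforce $\psi$ (Aminof et al. 2019).

Throughout, $\omega$ is the outcome under scrutiny and $\varphi=\neg\omega$. A trace is *good* if it is finite, nonempty and satisfies $\varphi$. We say that $\sigma'$ *dominates* $\sigma$, written $\sigma'\ge\sigma$, if for all $\tau\in\Sigma_{\mathcal E}$, $\mathrm{Play}(\sigma',\tau)$ is good whenever $\mathrm{Play}(\sigma,\tau)$ is good.

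## Responsibility

We now state the seven notions of DLPP for an arbitrary architecture. Fix $\omega$, $\mathcal E$ and an agent strategy $\sigma$.

**Definition 1 (PRAttr, IPRAttr).** The agent has *passive responsibility* against $\tau\in\Sigma_{\mathcal E}$ if $\mathrm{Play}(\sigma,\tau)$ is not good and $\mathrm{Play}(\sigma',\tau)$ is good for some $\sigma'$. The responsibility is *inexcusable* if $\sigma'$ can be chosen with $\sigma'\ge\sigma$.

**Definition 2 (PRAnt, IPRAnt, PRAttr$(h)$, IPRAttr$(h)$).** The agent *anticipates* (inexcusable) passive responsibility if it has it against some $\tau\in\Sigma_{\mathcal E}$. A *history* is a finite trace $h$ that follows $\sigma$. The responsibility is *attributed on $h$* if $\tau$ can be chosen so that $h$ is consistent with it.

**Definition 3 (ARA).** The agent has *active responsibility* if $\mathrm{Play}(\sigma,\tau)$ is good for no $\tau\in\Sigma_{\mathcal E}$, but $\mathrm{Play}(\sigma',\tau')$ is good for some $\sigma'$ and some $\tau'\in\Sigma_{\mathcal E}$.

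DLPP require all agent strategies to be stopping. We also admit strategies that may run forever, such as waiting for rain, and count an infinite play as a failure to avoid $\omega$. This extension is conservative.

**Lemma 1.** *If $\sigma$ is stopping, then requiring $\sigma'$ to be stopping changes none of the seven notions.*

In the decision problems, $\sigma$ is given as a finite transducer. It outputs a move in each non-terminal state, changes state on the peers' reply, and stops in its terminal states. For PRAttr and IPRAttr, each $\tau_j$ is also given as a finite transducer, and $\tau\in\Sigma_{\mathcal E}$ is assumed. A transducer has explicit tables over the atoms it uses and ignores all other atoms. The strategies quantified in the definitions need not be finite-state.

The *data* are $\sigma$ and, when present, $\tau$ or $h$. We fix the architecture and let one of $\omega$, $\mathcal E$ and the data vary. The set of atoms counts as part of the varying formula in the first two cases, and is fixed in the third. Completeness means membership for every choice of the fixed inputs, and hardness for some choice.

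## Responsibility and Strategy Properties

Passive responsibility compares two plays against one environment strategy, so we first describe the pairs that can arise. A trace is *legal* if it is consistent with some $\tau\in\Sigma_{\mathcal E}$. Two traces are *compatible* if, in every round present in both, each peer that has the same view in both makes the same reply in both. A legal trace is *owed* if it is compatible with some good legal play of $\sigma$.

Let $T$ be $\Sigma_{\mathcal E}$ for anticipation, $\{\tau\}$ for attribution against $\tau$, and the set of members of $\Sigma_{\mathcal E}$ with which $h$ is consistent for attribution on $h$. A *witness* is a pair $(\pi,\pi')$ of traces consistent with one member of $T$, where $\pi$ is a play of $\sigma$ that is not good and $\pi'$ is good.

**Theorem 1.**

1. *Two traces are consistent with one $\tau\in\Sigma_{\mathcal E}$ iff they are legal and compatible.*
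2. *We have $\sigma'\ge\sigma$ iff every owed play of $\sigma'$ is good.*
3. *Each passive notion holds iff there is a witness. Its inexcusable version holds iff there is a witness $(\pi,\pi')$ in which $\pi'$ is a play of some $\sigma'\ge\sigma$.*

The history restricts the witness, but dominance is still judged over all of $\Sigma_{\mathcal E}$. Theorem 2 of DLPP restricts both. It asserts that IPRAttr$(h)$ holds iff $\sigma$ is strictly dominated over the environment strategies consistent with $h$, and their algorithm tests this condition.

**Proposition 1.** *That equivalence fails, already in the setting of DLPP with two atoms and $\mathcal E=\mathit{true}$.*

Our classification uses two properties of architectures.

**Definition 4.** An architecture is *transparent* if every peer reads every channel of the agent. A *fork* consists of a channel $a$ of the agent, a peer $j$ that reads $a$, a channel $b$ owned by $j$, and a peer $k$ that reads neither $a$ nor $b$.

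Transparent architectures have no fork. We borrow the word from Finkbeiner and Schewe (2005), whose information forks are a different condition, governing the decidability of distributed synthesis.

**Theorem 2.** *Fix an architecture in which some peer reads some channel of the agent. Then the seven notions are complete for the classes in Table 1. Rows that do not mention $\sigma$ hold both for stopping and for arbitrary $\sigma$.*

| Notions | Architecture | In $\omega$ | In $\mathcal E$ | In the data |
|---|---|---|---|---|
| PRAttr | any | PSPACE | independent of $\mathcal E$ | NL |
| PRAnt, PRAttr$(h)$, ARA | any | PSPACE | 2EXPTIME | NL |
| IPRAnt, IPRAttr$(h)$, IPRAttr | transparent | 2EXPTIME | 2EXPTIME | NL |
| IPRAnt, IPRAttr$(h)$, IPRAttr | not transparent, no fork | 2EXPTIME | 2EXPTIME | P |
| IPRAnt, IPRAttr$(h)$, IPRAttr | fork, $\sigma$ stopping | 2EXPTIME | 2EXPTIME | PSPACE |
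| IPRAnt, IPRAttr$(h)$, IPRAttr | fork, $\sigma$ arbitrary | 2EXPTIME | 3EXPTIME | EXPTIME |

*Table 1: Complexity of responsibility attribution and anticipation.*

The setting of DLPP is transparent. For that setting, and for the five notions other than PRAttr and IPRAttr, they state the entries in $\omega$ and $\mathcal E$ and a polynomial upper bound in the data.

**Example 1.** The robot and a gardener who sees all it does form a transparent architecture. If the gardener sees the robot water the plant but cannot see it add fertilizer, the architecture is not transparent and has no fork. The robot, the gardener and the weather contain a fork, with the gardener as $j$ and the weather as $k$. An alternative strategy of the robot must then succeed under every course of the weather in which *some* behavior of the gardener would have let $\sigma$ succeed. The alternative never gets to observe that behavior.

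## Checking Techniques

This section proves the upper bounds, which hold for every architecture. The lower bounds, and the proofs of the statements above, are in the Supplementary Material. We use that NL is closed under complement (Immerman 1988; Szelepcsényi 1988), so that an NL algorithm may call reachability tests as subroutines.

**Legal traces.** We adapt the restriction to the environment's winning region used by DLPP. Let $Z$ be a set of states of $\mathcal A_{\mathcal E_j}$. A letter $\ell$ is *$Z$-permitted* at a state $p$ if every letter that agrees with $\ell$ on $\mathcal Y\cup\mathcal X_j$ leads from $p$ to an accepting state in $Z$. This depends only on the atoms of $\ell$ in $R_j\cap(\mathcal Y\cup\mathcal X_j)$.

Let $Z_j$ be the greatest $Z$ such that, at every $p\in Z$, every agent move is part of a $Z$-permitted letter. Let $\mathcal L$ be the product of the automata $\mathcal A_{\mathcal E_j}$, restricted to the letters that are $Z_j$-permitted for all $j$. It can be built in doubly exponential time.

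**Lemma 2.** *A trace is legal iff $\mathcal L$ has a run on it.*

*Proof.* Suppose $\tau_j$ enforces $\mathcal E_j$, and let $Z$ be the set of states reached on finite traces consistent with $\tau_j$. After such a trace, the reply of $\tau_j$ to any agent move gives a $Z$-permitted letter, since the trace stays consistent with $\tau_j$ whatever the other peers reply. Hence $Z\subseteq Z_j$. So $Z_j$ contains the initial state, and legal traces have runs.

Conversely, suppose $\mathcal L$ has a run on $\pi$. A view of $j$ determines the current state of $\mathcal A_{\mathcal E_j}$. Let $\tau_j$ answer the views occurring in $\pi$ as $\pi$ does, and give a $Z_j$-permitted reply to every other view whose state is in $Z_j$. By induction, every nonempty finite trace consistent with $\tau_j$ ends in an accepting state of $Z_j$. ∎

**Passive and active responsibility.** The nondeterministic procedure FindWitness works as follows.

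1. Guess whether $\pi$ is finite or infinite.
2. Guess $\pi$ and $\pi'$ in parallel, one round at a time, continuing with the longer when the shorter ends. Run $\sigma$ on $\pi$ and $\mathcal L$ on both. Maintain the set $S$ of peers $j$ such that the traces have so far agreed on $R_j$.
3. Reject if $\pi$ does not follow $\sigma$, if $\mathcal L$ blocks, or if some $j\in S$ reads the same agent atoms in the two current letters but replies differently.
4. Guess, along the way, an accepting run of $\mathcal N_\varphi$ on $\pi'$.
5. If $\pi$ is finite, guess likewise an accepting run of $\mathcal N_\omega$ on it, and check that $\sigma$ stops at its end. Otherwise, once $\pi'$ has ended, check that the current state of $\sigma\times\mathcal L$ can reach a cycle without $\sigma$ stopping.

For attribution on $h$, we also check that $\pi$ begins with $h$, and postpone the cycle test until $h$ has been read. For attribution against $\tau$, we replace $\mathcal L$ and $S$ by two copies of the transducers for $\tau$. By Theorem 1 and Lemma 2, the procedure searches exactly for witnesses.

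**Theorem 3.** *PRAttr, PRAnt, PRAttr$(h)$ and ARA have the upper bounds in Table 1.*

*Proof.* FindWitness stores a constant number of letters, automaton states and pointers. Its space is logarithmic in the data and polynomial in $\omega$. Its graph can be built and searched in doubly exponential time, and for PRAttr it does not use $\mathcal E$.

ARA holds iff there is a good legal trace but no good legal play of $\sigma$. These are reachability questions in $\mathcal L\times\mathcal N_\varphi$ and $\sigma\times\mathcal L\times\mathcal N_\varphi$, with the same bounds. ∎

**Owed traces.** Let $g$ be a finite legal trace. A *shadow* of $g$ is a legal trace $\rho$ of the same length that follows $\sigma$ and is compatible with $g$. A *configuration* of $g$ is a tuple $(s,l,q,S)$ obtained from some shadow $\rho$, where:

- $s$ and $l$ are the states of $\sigma$ and $\mathcal L$ after $\rho$;
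- $q$ is a state of $\mathcal N_\varphi$ reachable on $\rho$;
- $S$ is the set of peers $j$ such that $\rho$ and $g$ agree on $R_j$.

The configuration is *hopeful* if some path in $\sigma\times\mathcal L\times\mathcal N_\varphi$, possibly empty, leads from $(s,l,q)$ to a state where $\sigma$ stops and $\mathcal N_\varphi$ accepts. It is *released* if $s$ is terminal or $S=\emptyset$.

Put $C(g)=\top$ if some prefix of $g$, possibly $g$ itself, has a hopeful released configuration. Otherwise let $C(g)$ be the set of hopeful configurations of $g$.

**Lemma 3.** *For legal $g\ell$, the value $C(g\ell)$ is determined by $C(g)$ and $\ell$. A finite legal trace $g$ is owed iff $C(g)\ne\emptyset$. An infinite legal trace is owed iff $C(g)=\top$ for one of its prefixes $g$.*

*Proof.* The value $\top$ persists. Suppose $C(g)\neq\top$. Every hopeful configuration of $g\ell$ extends a hopeful configuration $(s,l,q,S)$ of $g$ by a letter $\ell'$. The possible letters $\ell'$ are those that carry the output of $s$, have a transition from $l$, and pass the test of step 3 against $\ell$ for all $j\in S$. The new set of peers is $\{j\in S:\ell\cap R_j=\ell'\cap R_j\}$. So we compute these successors, keep the hopeful ones, and return $\top$ if one of those is released.

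Let a legal trace $\pi'$ be compatible with a good legal play $\pi$ of $\sigma$. If $|\pi|\le|\pi'|$, then $\pi$ is a shadow of a prefix of $\pi'$ and yields a hopeful released configuration. Otherwise $\pi'$ is finite, and the prefix of $\pi$ of length $|\pi'|$ yields a hopeful configuration of $\pi'$.

Conversely, a shadow of $g$ with a hopeful configuration extends to a good legal play $\pi$ of $\sigma$ that is compatible with $g$. If the configuration is released, then $\pi$ is compatible with every extension of $g$: either $\pi$ has no further rounds, or no peer ever has the same view in the two traces again. ∎

**Inexcusable responsibility.** By Lemma 3 there is a deterministic automaton $\mathcal K$ whose state after a legal trace $g$ is $(l,d,C(g))$, where $l$ and $d$ are the states of $\mathcal L$ and $\mathcal A_\varphi$ after $g$. We keep only its reachable states.

Let $\mathit{Win}$ be the set of pairs $(l,d)$ from which the agent can force, against all legal replies, an accepting state of $\mathcal A_\varphi$ in zero or more rounds. Let $\mathit{Safe}$ be the greatest set $Z$ of states of $\mathcal K$ such that every $(l,d,C)\in Z$ satisfies the following.

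- If $C=\top$, then $(l,d)\in\mathit{Win}$.
- If $C\ne\top$, then $C=\emptyset$, or $d$ is accepting, or some agent move has all its legal successors in $Z$.

Both sets are computed by the usual fixpoint iterations, in time polynomial in the automata and the alphabet.

**Lemma 4.** *If $\sigma'\ge\sigma$, then every finite legal trace that follows $\sigma'$ leads $\mathcal K$ into $\mathit{Safe}$. A good legal trace $\pi'$ is a play of some $\sigma'\ge\sigma$ iff the following holds:*

$(*)$ *for every round $t$ of $\pi'$, every legal trace $\pi'_0\cdots\pi'_{t-1}\ell$ with $\ell\cap\mathcal Y=\pi'_t\cap\mathcal Y$ leads $\mathcal K$ into $\mathit{Safe}$.*

*Proof.* Let $\sigma'\ge\sigma$, and let $Z$ be the set of states reached on legal traces $g$ that follow $\sigma'$. We check the two conditions using Theorem 1(2) and Lemma 3. If $C(g)=\top$, all legal plays of $\sigma'$ that extend $g$ are owed and hence good, so $(l,d)\in\mathit{Win}$. If $C(g)\ne\top$ and $\sigma'$ stops at $g$, then $g$ is good or not owed, so $d$ is accepting or $C(g)=\emptyset$. If $\sigma'$ moves at $g$, all legal successors under that move are in $Z$. Thus $Z\subseteq\mathit{Safe}$. This proves the first claim and the necessity of $(*)$.

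Now assume $(*)$. Let $\sigma'$ make the moves of $\pi'$ as long as the peers reply as in $\pi'$, and stop at its end. After a first different legal reply, the state of $\mathcal K$ is in $\mathit{Safe}$. From then on, while $C\ne\top$, the strategy stops if $C=\emptyset$ or $d$ is accepting, and otherwise makes a move that stays in $\mathit{Safe}$. Once $C=\top$, it forces an accepting state and stops.

Every finite legal play of $\sigma'$ is good or not owed. An infinite legal play never has $C=\top$, so it is not owed. Hence $\sigma'\ge\sigma$. ∎

To decide an inexcusable notion, we therefore run FindWitness, also run $\mathcal K$ on $\pi'$, and test $(*)$ in each round. The cost depends on the architecture through the next lemma.

**Lemma 5.** *In an architecture without a fork, a shadow of $g$ with $S\ne\emptyset$ agrees with $g$ on $\mathcal X$. In particular, $g$ has at most one such shadow.*

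*Proof.* Suppose that a shadow first differs from $g$ on $\mathcal X$ in round $t$, on a channel $b$ owned by $j$. By compatibility, the two views of $j$ in round $t$ differ. The traces agree on $\mathcal X$ before round $t$, so they differ on an agent channel $a$ that $j$ reads. As there is no fork, every peer reads $a$ or $b$. Hence $S=\emptyset$. Uniqueness follows because the replies determine the moves of $\sigma$. ∎

**Theorem 4.** *IPRAnt, IPRAttr$(h)$ and IPRAttr have the upper bounds in Table 1.*

*Proof.* Let $\sigma$ have $n$ states. The algorithm can be run in time polynomial in $\mathcal K$, the automata it is built from, the alphabet and the graph of FindWitness.

*General case.* There are at most $n\,|\mathcal L|\,|\mathcal N_\varphi|\,2^m$ configurations, and $C$ is $\top$ or a set of them. This gives EXPTIME in the data, 2EXPTIME in $\omega$ and 3EXPTIME in $\mathcal E$.

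*Stopping $\sigma$.* No trace with $n$ or more rounds follows $\sigma$, since a repeated state would yield an infinite play. So states with $C\notin\{\top,\emptyset\}$ are reached only by traces shorter than $n$. Thus $\mathcal K$ has at most $2^{n|AP|}+2|\mathcal L||\mathcal A_\varphi|$ states, which gives 2EXPTIME overall.

For fixed $\omega$ and $\mathcal E$, a state of $\mathcal K$ has polynomial size, and its successors are computable in polynomial time. States with $C=\emptyset$ are in $\mathit{Safe}$, and states with $C=\top$ are decided by $\mathit{Win}$. For the others, the second condition defining $\mathit{Safe}$ is a recursion of depth at most $n$. The whole search therefore runs in nondeterministic polynomial space, hence in PSPACE.

*No fork.* By Lemma 5, all configurations in a set $C(g)\neq\top$ come from one shadow, and so share $s$, $l$ and $S$. Hence $C$ takes at most $n\,|\mathcal L|\,2^m\,2^{|\mathcal N_\varphi|}+2$ values. This gives P in the data and 2EXPTIME overall.

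*Transparent case.* A shadow with $S\ne\emptyset$ agrees with $g$ on $\mathcal Y$ by transparency, and on $\mathcal X$ by Lemma 5. So if $C(g)\notin\{\top,\emptyset\}$, then $g$ itself follows $\sigma$. Since $\sigma\ge\sigma$, Lemma 4 puts its state in $\mathit{Safe}$. Therefore
$$(l,d,C)\in\mathit{Safe}\quad\text{iff}\quad C\ne\top\ \text{ or }\ (l,d)\in\mathit{Win}.$$
For fixed $\omega$ and $\mathcal E$, the set $\mathit{Win}$ is fixed and a state of $\mathcal K$ takes $O(\log n)$ bits. A transition needs a constant number of hopefulness tests, each a reachability test. So the search is in NL. ∎

## Conclusions

For a fully informed agent, the views of its peers determine the cost of deciding whether it had an excuse. They do not change the complexity of passive or active responsibility.

Our classification assumes a fixed architecture and specifications that are local to each peer. If no peer reads any channel of the agent, the upper bounds remain valid, but we do not claim that all of them are tight. We have not treated an agent with a partial view, or specifications that several peers must enforce jointly.

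## Supplementary Material

We begin with the lower bounds that do not depend on transparency or forks, and continue with those that do. The remaining proofs come last.

### Hardness Proofs

The reductions for NL and P use logarithmic space, and the others use polynomial time. Each specifies $\varphi$ and sets $\omega=\neg\varphi$.

Let $\sigma^0$ play $\emptyset$ and then stop. A peer is *silent* if it always plays $\emptyset$. Let $\tau^0$ make all peers silent, and let $h^0$ be the one-letter trace $\emptyset$. Unless stated otherwise, the data are $\sigma^0$, $\tau^0$ and $h^0$, and every $\mathcal E_i$ is $\mathit{true}$.

Attribution against $\tau^0$ implies attribution on $h^0$, which implies anticipation. To treat all three together, it suffices to prove the first on positive instances and refute the last on negative ones.

**Theorem 5.** *Suppose that a peer $j$ reads a channel of the agent. Then, already for stopping $\sigma$:*

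1. *PRAttr, PRAnt, PRAttr$(h)$ and ARA are PSPACE-hard in $\omega$;*
2. *the three inexcusable notions are 2EXPTIME-hard in $\omega$;*
3. *all notions except PRAttr are 2EXPTIME-hard in $\mathcal E$;*
4. *all seven notions are NL-hard in the data.*

*Proof.* Let $y$ be an atom on that channel, and let $x$ be an atom of $j$. The formulas $\psi$ below use further agent atoms, placed on the same channel, and further atoms of $j$.

(1) Let $\psi$ use agent atoms only, and put $\varphi=y\wedge\bigcirc\psi$. No play of $\sigma^0$ is good. So each of the four notions holds iff $\psi$ is satisfiable.

(2) Let $\mathit{idle}$ say that all agent atoms are false, and put
$$\varphi=(\mathit{idle}\wedge x)\vee(\neg\mathit{idle}\wedge\bigcirc\psi).$$
If $\psi$ is realizable, then playing $y$ and then realizing $\psi$ always gives a good play. Since $\sigma^0$ fails against $\tau^0$, IPRAttr holds.

Conversely, let $\sigma'$ establish IPRAnt. If it started with $\emptyset$, it would receive the same first reply as $\sigma^0$ and could never do better. So it starts with another move. Any fixed sequence of replies beginning with $\{x\}$ is an environment strategy against which $\sigma^0$ has a good play. Then so does $\sigma'$, and hence its continuation realizes $\psi$.

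(3) Put $\mathcal E_j=x\rightarrow\bullet\psi$, which the silent strategy enforces. If $\psi$ is enforceable, then $j$ may choose $x$ in round 0 as any function of its view. Otherwise $x$ is false in round 0 of every legal trace.

For $\varphi=y\wedge x$, each of PRAnt, PRAttr$(h)$ and ARA holds iff $\psi$ is enforceable. For $h^0$, use a strategy of $j$ that plays $x$ in round 0 exactly when it sees $y$.

For the inexcusable notions, take $\varphi=(y\leftrightarrow\neg x)$. If $\psi$ is not enforceable, then $\sigma^0$ always fails, while playing $y$ and stopping always succeeds. So IPRAttr holds. Suppose $\psi$ is enforceable. An alternative that gives $j$ the same first view as $\sigma^0$ never does better. Against any other alternative, $j$ can copy $y$ to $x$ in round 0, while answering $\sigma^0$ with $x$. That alternative does not dominate $\sigma^0$. So IPRAnt fails.

(4) We reduce from reachability in acyclic graphs of out-degree at most two. Let $\sigma$ play $\emptyset$ in round 0 and then walk from the source, choosing edges according to $x$. It outputs $y$ exactly at the target, and stops after visiting a sink. For $\varphi=\Box\neg y$, the alternative $\sigma^0$ always succeeds. So PRAnt, IPRAnt, PRAttr$(h)$ and IPRAttr$(h)$ hold iff the target is reachable. For $\varphi=\Diamond y$, ARA holds iff it is unreachable.

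For PRAttr and IPRAttr, use $\sigma^0$ and $\varphi=y\wedge\Diamond x$. Let $\tau_j$ walk from the source after round 0, choosing edges according to $y$, and output $x$ exactly at the target. No play of $\sigma^0$ is good, so every strategy dominates it. Both notions hold iff the target is reachable. ∎

**A word game.** The other four lower bounds share one reduction. Let $\Gamma=U\times V$ for nonempty finite sets $U$ and $V$, and let $B\subseteq\Gamma^*$. In each step of the game $G(B)$, Prover chooses $u\in U$ and then Refuter chooses $v\in V$, producing the letter $(u,v)$. Prover wins if the resulting infinite word has no prefix in $B$. This is a safety game, so it is determined.

Suppose that a peer $k$ does not read the agent channel $a$, and let $c$ be a channel owned by $k$. When we use a fork, $a$ and $k$ are taken from it, together with $j$ and $b$. Otherwise all mentions of $j$ and $b$ below are to be ignored.

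Each $\mathcal E_i$ requires the atoms of $i$ outside $b$ and $c$ to be always false. It requires nothing else, except that $\mathcal E_j$ may have further conjuncts that the silent strategy enforces.

We treat the valuations of a channel as values, with $0$ the valuation in which all atoms are false. Channel $c$ has the distinct values $0$, $\mathsf{ok}$, $\mathsf{err}$ and the elements of $\Gamma$. Channel $a$ has all these, a value $\mathsf{alt}$, and a disjoint copy of $U$. In agent moves and in $\varphi$, "$a{=}z$" also means that all agent atoms outside $a$ are false. Fix $\gamma_0\in\Gamma$ and define
$$\begin{aligned}
\mathit{relay}&=\textstyle\bigvee_{\gamma\in\Gamma}\big(c{=}\gamma\wedge\bigcirc(a{=}\gamma)\big),\\
\mathit{hit}&=(a{=}\mathsf{ok}\wedge c{=}\mathsf{ok})\vee(a{=}\mathsf{err}\wedge c{=}\mathsf{err}),\\
\mathit{defy}&=\textstyle\bigvee_{u\in U}\big(a{=}u\wedge c\in(U\setminus\{u\})\times V\big),\\
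\varphi_1&=a{=}0\wedge c{=}\gamma_0\wedge\big(\mathit{relay}\ \mathcal U\ (c\in\Gamma\wedge\bigcirc\mathit{hit})\big),\\
\varphi_2&=a{=}\mathsf{alt}\wedge\big(c{\ne}\gamma_0\vee\bigcirc(c\in\Gamma\ \mathcal U\ (c{=}\mathsf{ok}\vee\mathit{defy}))\big).
\end{aligned}$$
Put $\varphi=\varphi_1\vee\varphi_2$. The agent *relays* when it copies the previous value of $c$ to $a$, and *forecasts* when it plays $a{=}\mathsf{ok}$ or $a{=}\mathsf{err}$. Thus $\varphi_1$ asks it to relay until the first round with $c\notin\Gamma$, and to forecast the value of $c$ in that round.

A *forecaster* is a strategy $\sigma$ with the following properties.

- It plays $a{=}0$ in round 0, and then stops iff $c\ne\gamma_0$.
- In later rounds it relays or forecasts. It stops exactly after the first such round in which it forecasts or $c\notin\Gamma$.
- Every finite legal trace that follows $\sigma$, and at which $\sigma$ has not stopped, extends to a good legal play of $\sigma$.

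Let $B(\sigma)$ be the set of $w\in\Gamma^*$ such that $c$ carries the sequence $\gamma_0\,w\,\mathsf{err}$ in some good legal play of $\sigma$.

**Lemma 6.** *For a forecaster $\sigma$, each of the three inexcusable notions holds iff Prover wins $G(B(\sigma))$.*

*Proof.* Suppose Prover has a winning strategy. Let $\sigma'$ play $a{=}\mathsf{alt}$ in round 0, and stop if $c\ne\gamma_0$. Afterwards it plays Prover's moves on $a$, regarding the values of $c$ from round 1 on as the word of the game. It stops as soon as $\mathit{defy}$ holds or $c\notin\Gamma$. Against $\tau^0$, its play is good and that of $\sigma$ is not.

To see that $\sigma'\ge\sigma$, let $\tau\in\Sigma_{\mathcal E}$ make $\mathrm{Play}(\sigma,\tau)$ good. In that play $c$ carries $\gamma_0\,w\,z$, with $w\in\Gamma^*$ and $z\in\{\mathsf{ok},\mathsf{err}\}$. In both plays against $\tau$, all channels other than $a,b,c$ carry $0$, and $k$ reads neither $a$ nor $b$. By induction, $k$ has the same views and makes the same replies as long as both plays last. If $\mathit{defy}$ holds while $w$ is produced, the play of $\sigma'$ is good. Otherwise $w$ conforms to Prover's strategy, so $w\notin B(\sigma)$ and $z=\mathsf{ok}$. Again the play of $\sigma'$ is good. Hence IPRAttr holds.

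Conversely, let $\sigma'\ge\sigma$ have a good play against some $\tau\in\Sigma_{\mathcal E}$ against which $\sigma$ does not. Its first move is $a{=}0$ or $a{=}\mathsf{alt}$.

Suppose it is $a{=}0$. Let $g$ be the common prefix of the two plays at which the strategies first disagree. If $\sigma$ stops at $g$, then $g$ determines the truth of $\varphi$ on all its extensions, so $\sigma'$ cannot do better. Hence $\sigma$ does not stop at $g$, and $g$ extends to a good legal play $\pi$ of $\sigma$.

Take a member of $\Sigma_{\mathcal E}$ with which $\pi$ is consistent, and change the strategy of $k$ so that it emits its sequence in $\pi$ regardless of its view. The result is in $\Sigma_{\mathcal E}$. Against it, $\sigma$ produces $\pi$, and the play of $\sigma'$ begins with $g$. Now $g$ is not good. Moreover, in a good extension of $g$, the value of $c$ in round $|g|$ determines the agent's move in that round: it must relay if $c\in\Gamma$, and forecast that value otherwise. This is the move of $\sigma$, so the play of $\sigma'$ is not good. That contradicts $\sigma'\ge\sigma$.

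So $\sigma'$ starts with $a{=}\mathsf{alt}$. Suppose Refuter has a winning strategy. We build a legal play $\pi'$ of $\sigma'$ in which all peers but $k$ are silent. Peer $k$ starts with $\gamma_0$. In each later step, let $u$ be such that $\sigma'$ plays $a{=}u$; if it plays no element of $U$, or has stopped, choose $u$ arbitrarily. Peer $k$ emits $(u,v)$, where $v$ is Refuter's answer. After finitely many steps the word is some $w\in B(\sigma)$. Then $k$ emits $\mathsf{err}$, and $0$ afterwards. Neither $\mathit{defy}$ nor $c{=}\mathsf{ok}$ ever holds, so $\pi'$ is not good.

Let $\pi$ be a good legal play of $\sigma$ in which $c$ carries $\gamma_0\,w\,\mathsf{err}$. Every peer other than $j$ makes the same replies in the common rounds of $\pi$ and $\pi'$. Peer $j$ reads $a$, so its views differ from round 0 on. The traces are therefore compatible, and $\pi'$ is owed. This contradicts Theorem 1(2), so Prover wins. ∎

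**Theorem 6.** *In every architecture that is not transparent, the three inexcusable notions are P-hard in the data, already for stopping $\sigma$. In every architecture with a fork, they are:*

1. *PSPACE-hard in the data for stopping $\sigma$;*
2. *EXPTIME-hard in the data for arbitrary $\sigma$;*
3. *3EXPTIME-hard in $\mathcal E$ for a fixed $\sigma$ that is not stopping.*

*Proof.* We construct forecasters and apply Lemma 6. Each stores the last value of $c$ in order to relay it, and obeys the rules above for round 0 and for stopping. In each reduction $\Gamma$, and hence $\varphi$, is fixed.

*P-hardness.* Evaluating monotone circuits with binary gates is P-complete (Goldschlager 1977). Let $U=V=\{\text{left},\text{right}\}$. The forecaster stores a gate, initially the output gate. At an internal gate it relays and reads $(u,v)$ on $c$. It then moves to child $u$ at an OR gate, and to child $v$ at an AND gate. At an input it forecasts $\mathsf{ok}$ if the input is true and $\mathsf{err}$ if it is false.

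This strategy is stopping. It is a forecaster, since $k$ can supply letters until the forecast and then confirm it. The set $B(\sigma)$ consists of the words leading to false inputs. So Prover wins iff the circuit evaluates to true.

*Simulating an NFA with a fork.* Consider an NFA over $\Gamma$ with one initial state and a bounded number of transitions per state and letter. The forecaster stores a state of the NFA. If the state is accepting, it forecasts $\mathsf{err}$. Otherwise it relays, reads a letter on $c$, and uses the value of $b$ to select a transition on that letter. If no transition is selected, in particular if $b=0$, it forecasts $\mathsf{ok}$ in the next round.

This is a forecaster, since $j$ can always bring about a forecast by playing $0$, and $k$ can confirm it. An infinite word has a prefix in $B(\sigma)$ iff it has a prefix accepted by the NFA. If the NFA is acyclic, the forecaster is stopping.

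*PSPACE-hardness.* Take a quantified Boolean formula $\exists u_1\forall v_1\cdots\exists u_r\forall v_r\,\theta$, with $\theta$ in conjunctive normal form. By repeating clauses, assume that their number is $2^p$. Let $U$ and $V$ be sets of truth values. An acyclic NFA of polynomial size ignores its first $p$ letters while descending a binary tree to select a clause. It reads the next $r$ letters as the values of $(u_i,v_i)$, and accepts if they falsify that clause. Prover wins iff the formula is true.

*Encoding alternating machines.* The last two bounds use Reif's (1984) idea of having one player write a computation while a hidden observer checks one position. EXPTIME equals alternating polynomial space, and 3EXPTIME equals alternating doubly exponential space (Chandra, Kozen, and Stockmeyer 1981).

Fix a one-tape alternating machine $M$ for a complete problem of the relevant class. We may assume that each non-halting state has two transitions per symbol, that all branches halt, and that halting configurations then repeat. On input $x_1\cdots x_r$, let $D\ge r+2$ be such that the head stays within the first $D-1$ cells.

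A *content* is a separator $\#$, a tape symbol, or a tape symbol paired with a state. An element of $U$ is a content with a bit, and an element of $V$ is a bit. In a letter that carries the head, Prover's bit selects the transition if the state is existential, and Refuter's bit selects it if the state is universal. Write successive configurations of $M$ as rows of length $D$, each starting with $\#$. A fixed function $\mathit{next}$ on $\Gamma^3$ then gives the content of the middle cell in the following row.

An infinite word $w_1w_2\cdots$ is *faulty* if one of the following holds.

- (F1) The contents of $w_1\cdots w_{D+1}$ are not $\#\,(x_1,q_0)\,x_2\cdots x_r$, followed by blanks and a final $\#$. Here $q_0$ is the initial state.
- (F2) For some $i\ge1$, the content of $w_{i+D+1}$ is not $\mathit{next}(w_i,w_{i+1},w_{i+2})$.
- (F3) Some letter carries a rejecting state.

By induction on the rows, a word avoids F1 and F2 exactly when it spells the computation selected by the bits. Each required content is determined by earlier letters. So Prover can keep the word from being faulty iff $M$ accepts. It remains to arrange that an infinite word is faulty iff it has a prefix in $B(\sigma)$.

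*EXPTIME-hardness.* Here $D$ is polynomial. An NFA with $O(D)$ states and bounded branching detects faults. It checks the first $D+1$ letters, or waits for a rejecting state, or guesses $i$, stores $\mathit{next}(w_i,w_{i+1},w_{i+2})$ and counts up to position $i+D+1$. We use the forecaster of this NFA.

*3EXPTIME-hardness.* Choose $n$, polynomial in $r$, such that $D=2^n\cdot2^{2^n}-2$ is large enough. Channel $b$ carries the atoms $\mathit{act}$, $\mathit{alarm}$ and $\mathit{run}$, a bit $\beta$, a carry $\kappa$, and an *address* $\alpha_1,\dots,\alpha_n$.

The forecaster is fixed. After a round with $\neg\mathit{act}$ it forecasts $\mathsf{ok}$. After a round with $\mathit{act}\wedge\mathit{alarm}$ it forecasts $\mathsf{err}$. Otherwise it relays. Thus, if $c$ carries $\gamma_0w_1w_2\cdots$, the value $a_t$ of channel $a$ in a relaying round $t\ge2$ is $w_{t-1}$, and $j$ can read it.

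We let $j$ measure the distance $D$ with a nested counter (Stockmeyer 1974). To check the counter we use that $\mathcal E_j$ is imposed on every prefix. Bansal et al. (2023) exploit quantification over prefixes in a similar way.

Add to $\mathcal E_j$ the conjunct $(\Box\mathit{act})\rightarrow\Phi$, which the silent strategy enforces. Write $\mathit{fin}$ for $\mathit{run}\wedge\alpha_1\wedge\dots\wedge\alpha_n\wedge\beta\wedge\kappa$. On a trace with last round $e$, the formula $\Phi$ says the following.

1. The rounds satisfying $\mathit{run}$ form an interval. If it is nonempty, it starts in a round $s\ge2$. For each $t<e$ in the interval, $t+1$ is in the interval iff $\mathit{fin}$ fails at $t$.
2. The address is $0$ in round $s$, and increases by one modulo $2^n$ along the interval. This divides the interval into *blocks* of $2^n$ rounds, the last possibly incomplete.
3. The bit $\beta$ is false throughout the first block. The carry $\kappa$ is true in the first round of each block. In the other rounds of a block it equals the previous value of $\beta\wedge\kappa$.
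4. If $e$ and $e-2^n$ are in the interval, then $\beta$ at $e$ equals $\beta\oplus\kappa$ at $e-2^n$.
5. If $\mathit{alarm}$ holds at $e$, then so does $\mathit{fin}$, and one of the following holds:
   - $s=2$, and the contents of $a_s\cdots a_{e-1}$ do not have the form given in F1;
   - the content of $a_e$ is not $\mathit{next}(a_s,a_{s+1},a_{s+2})$;
   - some $a_t$ with $t\ge2$ carries a rejecting state.

Conditions 1–3 and 5 have LTL$_f$ formulas of polynomial size. They refer only to neighboring rounds, to the first $r+2$ rounds of the interval, and to stretches whose ends are marked by $\mathit{run}$, $\mathit{fin}$ or the address. For condition 4, define
$$\mathit{last}=\neg\bigcirc\mathit{true},\qquad \mathit{end}(p)=\Diamond(\mathit{last}\wedge p),\qquad \mathit{same}=\textstyle\bigwedge_i\big(\alpha_i\leftrightarrow\mathit{end}(\alpha_i)\big),$$
and use
$$\mathit{end}(\mathit{run})\rightarrow\Box\Big(\big(\mathit{run}\wedge\mathit{same}\wedge\bigcirc(\neg\mathit{same}\ \mathcal U\ \mathit{last})\big)\rightarrow\big((\beta\oplus\kappa)\leftrightarrow\mathit{end}(\beta)\big)\Big).$$
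The inner premise selects the latest earlier round of the interval with the same address as $e$, if there is one. By conditions 1 and 2, this is round $e-2^n$. The formula $\Phi$ mentions only channels $a$ and $b$, both of which $j$ reads.

If all prefixes of a trace satisfy conditions 1–4, the bits $\beta$ in successive blocks spell $0,1,2,\dots$, least significant bit first. So $\mathit{fin}$ first holds at the end of the block that spells $2^{2^n}-1$, which is round $s+D+1$. For every $s\ge2$, peer $j$ can produce such a counter, whatever the values on $a$.

A finite trace is legal whenever all its nonempty prefixes satisfy every $\mathcal E_i$. Indeed, each peer can follow the trace and play $\emptyset$ on all other views, which for $j$ falsifies $\mathit{act}$. In particular $j$ can always bring about a forecast, and $k$ can confirm it. So our strategy is a forecaster.

Suppose it forecasts $\mathsf{err}$ in round $e+1$ of a legal play. Then $\mathit{act}$ held up to round $e$, so all prefixes up to that round satisfy $\Phi$, and $\mathit{alarm}$ holds at $e$. Hence $e=s+D+1$, and condition 5 exhibits F1, or F2 with $i=s-1$, or F3. So every infinite word with a prefix in $B(\sigma)$ is faulty.

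Conversely, take a faulty word. Peer $j$ can start the counter in round $2$ for F1, in round $i+1$ for F2, or after the rejecting letter has been relayed for F3. It then raises the alarm in round $s+D+1$, and $k$ confirms the forecast. This is a good legal play, so the word has a prefix in $B(\sigma)$. ∎

### Proofs of Lemma 1, Theorem 1, Proposition 1 and Theorem 2

*Proof of Lemma 1.* Let $\sigma'_n$ be $\sigma'$ forced to stop after at most $n$ rounds. A good play of $\sigma'$ is a play of $\sigma'_n$ for all large $n$. It remains to show that $\sigma'\ge\sigma$ implies $\sigma'_n\ge\sigma$ for all large $n$.

The environment strategies form a product of finite sets, hence a compact space, and $\Sigma_{\mathcal E}$ is closed in it. Since $\sigma$ is stopping, each of its plays depends on finitely many values of $\tau$. So the set $H$ of $\tau\in\Sigma_{\mathcal E}$ for which $\mathrm{Play}(\sigma,\tau)$ is good is closed.

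Let $O_n$ be the set of $\tau$ for which $\mathrm{Play}(\sigma',\tau)$ is good and has at most $n$ rounds. These sets are open and increasing, and they cover $H$. Hence $H\subseteq O_n$ for all large $n$, which gives $\sigma'_n\ge\sigma$. ∎

*Proof of Theorem 1.* (1) Necessity is immediate. For sufficiency, let compatible traces $\pi$ and $\pi'$ be consistent with $\tau$ and $\tau'$ in $\Sigma_{\mathcal E}$, respectively. Fix a peer $j$. If its views agree in all common rounds, its strategy for the longer trace serves for both.

Otherwise, let $t$ be the first round in which its views differ. Let $j$ use $\tau'_j$ on $v_j(\pi',t)$ and on all later views that extend it, and $\tau_j$ elsewhere. Both traces are consistent with this strategy; for $\pi'$ before round $t$, this follows from compatibility.

A trace consistent with the new strategy that never has the view $v_j(\pi',t)$ is consistent with $\tau_j$. One that has this view agrees with $\pi'$ on $R_j$ before round $t$, and so is consistent with $\tau'_j$ throughout. Thus the new strategy enforces $\mathcal E_j$. Doing this for every peer proves (1).

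(2) Dominance fails iff, against one $\tau\in\Sigma_{\mathcal E}$, the play of $\sigma$ is good and that of $\sigma'$ is not. By (1), this says that some owed play of $\sigma'$ is not good.

(3) A play of a strategy $\sigma'$ that is consistent with $\tau$ equals $\mathrm{Play}(\sigma',\tau)$, and likewise for $\sigma$. Every good trace is a play of the strategy that makes its agent moves in order and then stops. The claim now follows from Definitions 1 and 2. ∎

*Proof of Proposition 1.* Let $\mathcal Y=\{y\}$, $\mathcal X=\{x\}$, $\varphi=(y\leftrightarrow x)$ and $\sigma=\sigma^0$. Let $h$ be the one-letter trace $\{x\}$.

Against the environment strategies consistent with $h$, the strategy $\sigma^0$ always fails. Playing $y$ and stopping succeeds against one of them, namely the one that always plays $x$. So $\sigma^0$ is strictly dominated over these strategies.

However, an alternative that ever does better than $\sigma^0$ must start with $y$. It then fails against $\tau^0$, against which $\sigma^0$ succeeds. So it does not dominate $\sigma^0$ over $\Sigma_{\mathcal E}$, and IPRAttr$(h)$ does not hold. ∎

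*Proof of Theorem 2.* Theorems 3 and 4 give the upper bounds, and use that $\sigma$ is stopping only in the row that says so. Theorem 6 gives the P, PSPACE and EXPTIME lower bounds in the data, and the 3EXPTIME lower bound in $\mathcal E$. Theorem 5 gives all the other lower bounds. Only the EXPTIME and 3EXPTIME reductions use a strategy $\sigma$ that is not stopping. By Lemma 1, the results for stopping $\sigma$ also hold under the convention of DLPP that every agent strategy is stopping. ∎
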